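\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\SB}{\mathcal{S}_B}
\newcommand{\ind}{\mathds{1}}

\newtheoremstyle{ieee}{}{}{}{\parindent}{\itshape}{:}{ }
  {\thmname{#1}\thmnumber{ #2}\textit{\thmnote{ (#3)}}}
\theoremstyle{ieee}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Byzantine-Robust Federated Conformal Prediction via Partial Score Sharing: Optimal Set Size in Large Networks, up to One Sample per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
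Byzantine-robust federated conformal prediction usually discards clients whose score histograms look unusual, so its guarantees require benign clients to look alike. We remove this requirement and determine how small the prediction sets can then be. In the proposed protocol, each client shares a band of its $n$ sorted calibration scores and clips the server's threshold to its own band. No client is discarded. If benign clients are independent and each has exchangeable held-out data, coverage averaged over them holds in finite samples for any heterogeneity, any poisoned model, and any attack by at most a known number of clients. For every client population with a positive predictive density and mild integrability, we give an explicit quantity $V_n$ with the following property. As the network grows, no valid protocol has worst-case expected set size below $V_{n+1}$, while partial score sharing tuned to the population attains $V_n$. Moreover, whenever local conformal sets have finite expected size, they are exactly optimal in this limit above an explicit Byzantine fraction smaller than one half. For identically distributed benign clients with a smooth score law, this fraction is of order $n^{-1/2}$, and we obtain the cost of robustness with its leading constant.
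\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning lets many clients build a predictor without pooling their data. Conformal prediction (CP)~\cite{vovk} turns such a predictor into prediction sets with prescribed coverage $1-\alpha$ by ranking nonconformity scores on held-out samples. Federated conformal prediction (FCP)~\cite{lu} carries out this calibration across the network. The clients may have different distributions, and coverage is guaranteed for their mixture.

Byzantine clients can poison the model during training and falsify their scores during calibration. Rob-FCP~\cite{kang} counters the second threat by removing clients with outlying score histograms. Lari, Arablouei, and Werner~\cite{lari} address both threats in PRISM-FCP, which combines histogram filtering with partial model sharing~\cite{pso}. They show that sharing $M$ of $D$ parameters scales the energy of a mask-oblivious random perturbation by $M/D$. They also observe that the two stages interact, because training error spreads the benign histograms and weakens the filter.

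Both analyses rely on similarity among benign clients. The coverage bound of Rob-FCP deteriorates with the largest distance between benign histograms~\cite[Thm.~1]{kang}. The filtering guarantee of PRISM-FCP assumes a common reference distribution and attackers that are well separated from it. Non-IID clients and stealthy attacks are left outside that analysis. The difficulty is real, since a Byzantine client can behave exactly like a benign client with unusual data. This raises a basic question. If coverage must hold for all benign distributions and all attacks, how small can the prediction sets be, and which protocol makes them smallest?

In this paper, we answer this question for large networks, up to one calibration sample per client. The answer is a form of partial sharing, applied to the \emph{sorted scores} instead of the model. Each client defers to the server on a band of ranks and decides all other ranks locally. Our main contributions are:
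\begin{itemize}
\item \emph{Coverage without similarity or filtering:} For independent benign clients with exchangeable held-out data, the protocol has finite-sample average coverage under any attack by at most $B$ of the $K$ clients. In the absence of ties, $B$ attackers can move the coverage by at most $\frac{B+2}{K-B}\cdot\frac Mn$ when $M$ of $n$ scores are shared (Theorem~\ref{thm:cov}).
\item \emph{Optimal set size:} For each client population with a positive predictive density and mild integrability, the least worst-case size of a valid protocol lies between explicit values $V_{n+1}$ and $V_n$ as $K\to\infty$. The lower bound allows unlimited interaction and knowledge of the population. Partial score sharing tuned to the population attains the upper bound (Theorem~\ref{thm:main}).
\item \emph{When federation helps:} If local conformal sets have finite expected size, they are exactly optimal as $K\to\infty$ above an explicit Byzantine fraction (Corollary~\ref{cor:local}). For identical benign clients with a smooth score law, we find the leading-order cost of robustness across this transition (Theorem~\ref{thm:sharp}).
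\item \emph{Separation of the two stages:} Training error has no effect on validity. In the Gaussian linear model with a common noise variance, a relative excess error of at most $\Delta<1$ at each benign client multiplies the width bound by $(1-\Delta)^{-1/2}$ (Corollary~\ref{cor:train}).
\end{itemize}

Several ingredients are known. Level sets of the predictive density are optimal when the distribution is trusted~\cite{sadinle}. Hoff~\cite{hoff} showed that the same density is the best score for CP with constant coverage within one group; see also~\cite{bersson}. Our formula interpolates between these two results. Confining a pooled set between two local conformal sets is the guardrail construction of Bashari \emph{et al.}~\cite{gespi}, whose worst-case error is the looser guardrail level. Here, pooling only the scores between the guardrails restores level $\alpha$, and the construction turns out to be optimal. Our lower bound follows the least-favorable-distribution method of Huber~\cite{huber} and uses the two-explanation device of~\cite{chen}.

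Other related work concerns different problems. Hierarchical CP~\cite{lee,mallick} treats heterogeneous groups without an adversary. Reference~\cite{zhang} studies the length of split CP under contamination of individual samples. Reference~\cite{dubey} treats Byzantine nodes that report on shared calibration examples and queries.

\textit{Mathematical Notations:} We write $(t)_+=\max\{t,0\}$ and $\ind\{\cdot\}$ for an indicator. For a tuple $(Z_1,\dots,Z_L)$, the symbol $Z_{-i}$ denotes the tuple without its $i$th entry. Scores are sorted in decreasing order, so rank $1$ is the largest. The law with density $\ell$ relative to $G$ is written $\ell G$.

\section{Preliminaries}

\subsection{System Model}

A server communicates with $K$ clients. An unknown set $\SB$ of at most $B<K$ clients is Byzantine, where $B$ is known. The benign clients form the set $\Hc$, and $K_b:=K-B$. A sample is a pair $Z=(X,Y)$ in a standard Borel space. The size of a subset of the label space $\Yc$ is given by a $\sigma$-finite measure $\mu$, such as length or cardinality.

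Benign client $k$ holds calibration samples $Z_{k,1},\dots,Z_{k,n}$ and later meets a test sample $Z_{k,n+1}$. We condition throughout on the training stage and on $\SB$, and assume the following.

\noindent A1: The $n+1$ samples of each benign client are exchangeable, with an arbitrary client-dependent law. Different benign clients are independent.

\subsection{Byzantine Attacks}

The training algorithm and the attack on it are unrestricted, as long as the samples in A1 are held out. In particular, benign clients may end up with different, arbitrarily poor models. During calibration, Byzantine clients send arbitrary messages, which may depend on all benign data and all random seeds. The set $\SB$ is fixed before the held-out samples are drawn.

\subsection{Valid Protocols and Their Size}

A \emph{protocol} is any randomized, interactive procedure that uses the calibration samples and leaves client $k$ with a set-valued map $\Cc_k(\cdot)$. Communication is unlimited. Fix $\alpha\in(0,1)$. A protocol is \emph{valid} if
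\begin{equation}\label{eq:valid}
\mathrm{Miss}:=\frac1{|\Hc|}\sum_{k\in\Hc}\Pb\big(Y_{k,n+1}\notin\Cc_k(X_{k,n+1})\big)\le\alpha
\end{equation}
for all laws satisfying A1, all $\SB$, and all attacks. This is marginal coverage for the benign mixture, the target in~\cite{kang,lari}.

Efficiency is measured at a \emph{population} $G$, that is, an exchangeable law of $n+1$ samples. The main example is $G=\int P^{n+1}\,\pi(dP)$, where each client draws its own distribution $P$ from $\pi$. When every benign tuple has law $G$, define
\begin{equation}\label{eq:S}
S_K(G):=\inf_{\text{valid}}\ \sup_{\SB,\,\text{attack}}\ \frac1{|\Hc|}\sum_{k\in\Hc}\E\,\mu\big(\Cc_k(X_{k,n+1})\big).
\end{equation}
A protocol in~\eqref{eq:S} may be tailored to $G$, but it must remain valid for all other laws. A lower bound on $S_K(G)$ therefore applies even after perfect training. Client-specific side information, such as a local training set, can be included in $X$.

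\section{Byzantine-Robust FCP via Partial Score Sharing}

Training supplies client $k$ with a real-valued score $s_k(z;\mathbf z')$. It may depend symmetrically on a tuple $\mathbf z'$ of $n-1$ other samples. The scores of a tuple $(z_1,\dots,z_n)$ are $s_k(z_i;z_{-i})$, $i=1,\dots,n$. Algorithm~\ref{alg} shares the scores of ranks $a+1,\dots,b$, which we call the \emph{band}.

\begin{algorithm}[t]
\caption{Partial score sharing.}\label{alg}
\small\DontPrintSemicolon
\KwIn{integers $0\le a\le b\le n$ and $\beta\ge0$; $M:=b-a$}
Client $k$ sorts the scores of $(Z_{k,1},\dots,Z_{k,n})$ as $r_{k,1}\ge\dots\ge r_{k,n}$ and uploads $r_{k,a+1},\dots,r_{k,b}$\;
The server replaces each missing or malformed upload with $M$ zeros and broadcasts the $(\beta+1)$th largest value $T$ of the $KM$ numbers ($T=-\infty$ if $\beta\ge KM$)\;
For an input $x$ and a candidate $y$, client $k$ scores the tuple $(Z_{k,1},\dots,Z_{k,n-1},(x,y))$ and finds the rank $R$ of the last entry, breaking ties by independent uniform marks\;
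The client excludes $y$ from $\Cc_k(x)$ if $R\le a$, or if $R\le b$ and the score of $(x,y)$ exceeds $T$\;
\end{algorithm}

\begin{remark}[Residual scores]
Take the score $|y-\hat{\mathbf w}_k^\intercal\mathbf x|$. Let $r'_1\ge\dots\ge r'_{n-1}$ be the first $n-1$ residuals after sorting, with $r'_0=\infty$ and $r'_n=-\infty$. Up to endpoints, $\Cc_k(\mathbf x)$ is the interval $\hat{\mathbf w}_k^\intercal\mathbf x\pm q_k$ with
\begin{equation}\label{eq:clip}
q_k=\min\{r'_a,\max\{r'_b,T\}\}.
\end{equation}
Full sharing, $M=n$, gives a common threshold. No sharing, $M=0$, gives local CP.
\end{remark}

\begin{remark}[Why the band helps]
A benign client with extreme scores is protected by its own clipping rule. The server therefore needs only $M$ numbers from it, and a Byzantine client that imitates it also controls only $M$ numbers. The server never has to tell the two apart.
\end{remark}

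\section{Theoretical Analysis}

Theorem~\ref{thm:cov} establishes coverage. Lemmas~\ref{lem:two} and~\ref{lem:lf} bound the size of every valid protocol from below, and Lemmas~\ref{lem:band} and~\ref{lem:impl} match that bound. Together they give Theorem~\ref{thm:main}, whose consequences occupy the rest of the section.

\subsection{Assumptions and Definitions}

The size results use one condition on the population.

\noindent A2: For $L\in\{n,n+1\}$, the conditional law under $G$ of $Y_L$ given $(X_L,Z_1,\dots,Z_{L-1})$ has a strictly positive $\mu$-density $g_L$. Moreover, $\E[g_n(Y_n\mid X_n,Z_1,\dots,Z_{n-1})^{-\eta}]<\infty$ for some $\eta>0$.

We take $g_L$ symmetric in $Z_1,\dots,Z_{L-1}$. The moment condition holds with $\eta=1$ if $\mu(\Yc)<\infty$, and with any $\eta<1$ for Gaussian noise of fixed variance around a fixed regression function.

For the first $L$ samples under $G$, set $\omega_i:=1/g_L(Y_i\mid X_i,Z_{-i})$, and sort these values as $W_1\ge\dots\ge W_L$. Let $\Cc$ be any set determined by $X_L$, $Z_1,\dots,Z_{L-1}$, and independent randomness. Integrating over $Y_L$ gives
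\begin{equation}\label{eq:size}
\E\,\mu(\Cc)=\E[\omega_L\ind\{Y_L\in\Cc\}].
\end{equation}
For $\lambda>0$, let
\[
e_j^+:=\E(W_j-\lambda)_+,\qquad e_j^-:=\E(\lambda-W_j)_+ .
\]
The sequence $e_j^+\in[0,\infty]$ is nonincreasing in $j$, and $e_j^-\in[0,\lambda)$ is nondecreasing. For $\rho>0$, define
\begin{align}
J_L(\lambda,\rho)&:=\E\min\{\omega_L,\lambda\}+\frac1L\sum_{j=1}^L\min\{e_j^-,e_j^+,\rho\lambda\},\label{eq:J}\\
V_L(\alpha,\rho)&:=\sup_{\lambda>0}\big[J_L(\lambda,\rho)-\alpha\lambda\big]\in[0,\infty].\label{eq:V}
\end{align}
By exchangeability, an equivalent form of~\eqref{eq:J} is
\begin{equation}\label{eq:J2}
J_L=\frac1L\sum_{j=1}^L\min\big\{\lambda,\ \E W_j,\ \E\min\{W_j,\lambda\}+\rho\lambda\big\}.
\end{equation}

\begin{remark}[Interpreting the formula]
Think of $\lambda$ as the price of miscoverage. The three terms in~\eqref{eq:J2} are the costs of always excluding rank $j$, of always keeping it, and of letting the server decide. The last choice carries a surcharge $\rho\lambda$, where $\rho$ will be the ratio of Byzantine to benign clients.
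\end{remark}

\subsection{Coverage under Arbitrary Attacks}

\begin{theorem}[Finite-sample coverage]\label{thm:cov}
Assume A1, and run Algorithm~\ref{alg} with any scores under any attack. Each benign client has miscoverage probability in $[a/n,b/n]$, and
\begin{equation}\label{eq:a0}
\mathrm{Miss}\le\alpha_0:=\frac1n\Big(a+\frac{\beta+M}{K_b}\Big).
\end{equation}
If, in addition, $|\SB|=B$, $\beta\le KM$, and the benign calibration scores are almost surely distinct, then
\begin{equation}\label{eq:a1}
\mathrm{Miss}\ge\alpha_0-\frac{B+2}{K_b}\cdot\frac Mn .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $d_k(t):=\#\{a<j\le b:r_{k,j}>t\}$. First suppose that client $k$ uses a threshold $t$ independent of its own samples and marks. In the tuple $(Z_{k,1},\dots,Z_{k,n-1},Z_{k,n+1})$, the rank $R$ of the test sample is uniform and independent of the sorted scores. The test label is excluded exactly when $R\le a+d'_k(t)$, where $d'_k$ is the count $d_k$ computed on this tuple. This tuple has the same law as the calibration tuple. Hence the miscoverage probability is
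\begin{equation}\label{eq:rank}
\big(a+\E\,d_k(t)\big)/n .
\end{equation}
The prediction set grows with the threshold, so the choices $t=\pm\infty$ give the first claim.

For a set $\mathcal A$ of clients, let $\tau_{\mathcal A}(m)$ be the $(m+1)$th largest number they upload, or $-\infty$ if there is none. Since each client uploads $M$ numbers,
\[
T\ge\tau_{\Hc\setminus k}(\beta)\ge\tau_{\Hc}(\beta+M).
\]
The middle term is independent of client $k$. By monotonicity and~\eqref{eq:rank}, the miscoverage of client $k$ is at most
\[
\frac{a+\E\,d_k(\tau_{\Hc\setminus k}(\beta))}n\le\frac{a+\E\,d_k(\tau_\Hc(\beta+M))}n .
\]
Now $\sum_{k\in\Hc}d_k(\tau_\Hc(\beta+M))\le\beta+M$ and $|\Hc|\ge K_b$, which gives~\eqref{eq:a0}.

For~\eqref{eq:a1}, put $\beta':=\beta-(B+1)M$, so that the right-hand side equals $(a+\beta'/K_b)/n$. If $\beta'<0$, the first claim suffices. Otherwise, $T\le\tau_{\Hc\setminus k}(\beta')\le\tau_\Hc(\beta')$. The scores are distinct and $\beta'\le K_bM$, so $\sum_{k\in\Hc}d_k(\tau_\Hc(\beta'))=\beta'$. The preceding argument applies with the inequalities reversed.
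\end{IEEEproof}

Thus $\beta=\lfloor(\alpha n-a)K_b\rfloor-M$ gives a valid protocol whenever this number is nonnegative. No benign majority is needed. The factor $M/n$ in~\eqref{eq:a1} plays the role of the factor $M/D$ in~\cite{lari}, but it holds against an adversary who knows the band and all the data.

\subsection{The Smallest Achievable Set Size}

In this subsection, $n$, $\alpha$, and $G$ are fixed, A2 holds, and
\begin{equation}\label{eq:limit}
K\to\infty,\qquad B/K_b\to\rho\in(0,\infty).
\end{equation}
The next two lemmas take $L=n+1$. Call a function $\ell\ge0$ of $L$ samples \emph{$\rho'$-admissible} if it is symmetric and, under $G$, satisfies $\E\ell=1$ and $\E(\ell-1)_+\le\rho'$.

\begin{lemma}[Two explanations of one run]\label{lem:two}
If $0<\rho'<\rho$ and $\ell$ is $\rho'$-admissible, then for every $\lambda>0$,
\[
\liminf_{K\to\infty}S_K(G)\ge\E\min\{\omega_L,\lambda\ell\}-\alpha\lambda .
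\]
This remains true if~\eqref{eq:valid} is required only when all benign tuples have law $\ell G$.
\end{lemma}

\begin{IEEEproof}
Put $p:=\rho'/(1+\rho')$. The measure
\[
Q:=(1-p)\big[\max\{1,\ell\}+\rho'-\E(\ell-1)_+\big]G
\]
has mass one and dominates both $(1-p)G$ and $(1-p)\ell G$. We can therefore draw IID triples $(\mathbf Z_k,I_k^0,I_k^1)$, $k\le K$, with $\mathbf Z_k\sim Q$ and Bernoulli$(p)$ flags such that
\begin{align*}
\Pb(I_k^0=0,\ \mathbf Z_k\in\cdot\,)&=(1-p)G,\\
\Pb(I_k^1=0,\ \mathbf Z_k\in\cdot\,)&=(1-p)\ell G .
\end{align*}
Take a valid protocol with worst-case size $S$ at $G$. Let every client run it faithfully on the first $n$ entries of $\mathbf Z_k$. Write $U_k$ for the size of client $k$'s set at its test input and $N_k$ for its miscoverage indicator.

Condition on the flags $I^0$, and suppose that at most $B$ equal one. The run is then an instance of our model: unflagged clients are benign with law $G$, and flagged clients are Byzantine and simulate their data. The flags $I^1$ give a second instance, with the exchangeable law $\ell G$. Let $E_k$ be the event that $\sum_{j\ne k}I_j^0\le B$ and $\sum_{j\ne k}I_j^1\le B$. The size bound in the first instance and validity in the second give
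\begin{multline*}
(1-p)K(S+\lambda\alpha)\\
\ge\sum_{k=1}^K\E\Big[\ind\{E_k\}\big((1-I_k^0)U_k+\lambda(1-I_k^1)N_k\big)\Big].
\end{multline*}

In the $k$th term, condition on the other triples and on all random seeds. This fixes $E_k$ and makes client $k$'s set $\Cc$ a function of its calibration samples and test input. By~\eqref{eq:size}, the conditional mean of $(1-I_k^0)U_k+\lambda(1-I_k^1)N_k$ is
\begin{multline*}
(1-p)\,\E\big[\omega_L\ind\{Y_L\in\Cc\}+\lambda\ell\,\ind\{Y_L\notin\Cc\}\big]\\
\ge(1-p)\,\E\min\{\omega_L,\lambda\ell\},
\end{multline*}
with expectations under $G$. Hence $S+\lambda\alpha\ge\Pb(E_1)\,\E\min\{\omega_L,\lambda\ell\}$. Finally, $\Pb(E_1)\to1$ because $p<\lim B/K$.
\end{IEEEproof}

The attacker must choose a single $\ell$ for all ranks. The next lemma shows that one choice extracts the full surcharge from every rank at once.

\begin{lemma}[Least favorable population]\label{lem:lf}
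For all $\lambda,\rho'>0$, some $\rho'$-admissible $\ell$ satisfies $\E\min\{\omega_L,\lambda\ell\}\ge J_L(\lambda,\rho')$.
\end{lemma}

\begin{IEEEproof}
Set
\[
\delta:=\min\Big\{\rho'\lambda,\ \lambda,\ \min_i\max\{e_i^+,e_i^-\}\Big\}.
\]
We have $e_j^+\le e_i^+$ if $j\ge i$, and $e_j^-\le e_i^-$ if $j\le i$. Thus $\min\{e_j^+,e_j^-\}\le\max\{e_i^+,e_i^-\}$ for all $i,j$. Since also $e_j^-\le\lambda$,
\begin{equation}\label{eq:delta}
\min\{e_j^+,e_j^-,\delta\}=\min\{e_j^+,e_j^-,\rho'\lambda\}.
\end{equation}

The variables $A_j^+:=(W_j-\lambda)_+$, together with the constants $0$ and $\infty$, form a pointwise ordered chain. So do the variables $A_j^-:=(\lambda-W_j)_+$, together with $0$ and $\lambda$. In each chain, choose consecutive members $A\le A'$ with $\E A\le\delta\le\E A'$. By continuity, $\min\{A',A+c\}$ has mean $\delta$ for some $c\in[0,\infty]$. Call the two resulting variables $D^+$ and $D^-$. Each lies everywhere above or everywhere below any given member of its chain. Therefore
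\begin{equation}\label{eq:chain}
\begin{aligned}
\E\min\{A_j^+,D^+\}&=\min\{e_j^+,\delta\},\\
\E(D^--A_j^-)_+&=\delta-\min\{e_j^-,\delta\}.
\end{aligned}
\end{equation}

Define $\ell:=1+(D^+-D^-)/\lambda$. It is symmetric and nonnegative, has mean one, and satisfies $\E(\ell-1)_+\le\delta/\lambda\le\rho'$. Concavity of $f(u):=\min\{W_j,u\}$ gives
\begin{align*}
f(\lambda\ell)&\ge f(\lambda+D^+)+f(\lambda-D^-)-f(\lambda)\\
&=f(\lambda)+\min\{A_j^+,D^+\}-(D^--A_j^-)_+ .
\end{align*}
By~\eqref{eq:chain},
\[
\E f(\lambda\ell)-\E f(\lambda)\ge\min\{e_j^+,\delta\}+\min\{e_j^-,\delta\}-\delta .
\]
Because $\max\{e_j^+,e_j^-\}\ge\delta$, the right-hand side equals~\eqref{eq:delta}. Since $\ell$ is symmetric, $\E\min\{\omega_L,\lambda\ell\}=L^{-1}\sum_j\E\min\{W_j,\lambda\ell\}$. Averaging over $j$ completes the proof.
\end{IEEEproof}

For the upper bound, take $L=n$ and the score $1/g_n$. The \emph{ideal rule} $(a,b,t)$ is the client rule of Algorithm~\ref{alg} with $T$ replaced by a constant $t\in(0,\infty)$. Let $d(t):=\#\{a<j\le b:W_j>t\}$. By~\eqref{eq:size}, the expected size of the rule is the first quantity below. We call the second its \emph{level}:
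\[
\frac1n\,\E\sum_{j>a+d(t)}W_j,\qquad \frac{a+\E\,d(t)+\rho M}{n}.
\]

\begin{lemma}[Optimal band]\label{lem:band}
Suppose that $V_n(\alpha',\rho)<\infty$ for some $\alpha'<\alpha$. For every $\varepsilon>0$, some mixture of two ideal rules has level below $\alpha$ and size below $V_n(\alpha,\rho)+\varepsilon$.
\end{lemma}

\begin{IEEEproof}
For the rule $(a,b,\lambda)$, the size plus $\lambda$ times the level equals
\begin{equation}\label{eq:lag}
\E\min\{\omega_n,\lambda\}+\frac1n\Big(\sum_{j\le a}e_j^-+M\rho\lambda+\sum_{j>b}e_j^+\Big).
\end{equation}
By monotonicity, the ranks with $e_j^-\le\min\{e_j^+,\rho\lambda\}$ form an initial segment $\{1,\dots,a\}$. Among the remaining ranks, those with $e_j^+>\rho\lambda$ form a segment $\{a+1,\dots,b\}$. For this band,~\eqref{eq:lag} equals $J_n(\lambda,\rho)$, which is finite.

Consider the convex hull of the pairs (level, size) of all ideal rules of finite size. Suppose that it misses the open quadrant $\{\text{level}<\alpha,\ \text{size}<V_n+\varepsilon\}$. By separation, there is a nonzero pair $u,v\ge0$ such that every such rule satisfies
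\[
u\cdot\text{level}+v\cdot\text{size}\ge u\alpha+v(V_n+\varepsilon).
\]
If $u,v>0$, taking $\lambda=u/v$ gives $J_n(\lambda,\rho)-\alpha\lambda\ge V_n+\varepsilon$, contradicting~\eqref{eq:V}. If $u=0$, the rule $a=b=n$ of size zero gives a contradiction. If $v=0$, then $J_n(\lambda,\rho)\ge\alpha\lambda$ for all $\lambda$, so $V_n(\alpha',\rho)=\infty$, again a contradiction.

Some finite mixture therefore lies in the quadrant. Decreasing its size at fixed level, within the polygon spanned by its components, leads to an edge of that polygon. Two rules thus suffice.
\end{IEEEproof}

\begin{lemma}[Implementing an ideal rule]\label{lem:impl}
Fix an ideal rule $(a,b,t)$ and $\gamma>0$. Run Algorithm~\ref{alg} with the score $1/g_n$ and $\beta=\lceil K_b(\E\,d(t)+\gamma)\rceil+BM$. Then $\alpha_0$ converges to the level of the rule plus $\gamma/n$. The worst-case size at $G$ is at most the size of the rule plus $o(1)$.
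\end{lemma}

\begin{IEEEproof}
The first claim follows from~\eqref{eq:a0}. The second is immediate if $M=0$, so let $M\ge1$. When $T\le t$, the output is contained in the ideal set. Otherwise, the additional labels have $g_n\ge1/T$, so their measure is at most $T$. It suffices to show that $\E[T\ind\{T>t\}]\to0$ uniformly over attacks.

Fix $K_b$ benign clients. The other clients upload $BM$ numbers. Hence $T>u$ implies
\[
\sum_k d_k(u)>K_b(\E\,d(t)+\gamma),
\]
where the sum runs over the fixed clients. For $u\ge t$, Hoeffding's inequality bounds the probability of this event by $\exp(-2K_b\gamma^2/M^2)$.

The event also requires at least $\gamma K_b/M$ of these clients to have a score above $u$. By A2, $\Pb(W_1>u)\le Cu^{-\eta}$ for a constant $C$. Define $u_0$ by $u_0^\eta=2^{M/\gamma}C$. A union bound over subsets of clients gives, for $u\ge u_0$,
\[
\Pb(T>u)\le2^{K_b}(Cu^{-\eta})^{\gamma K_b/M}=(u_0/u)^{\eta\gamma K_b/M}.
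\]
Together, the two bounds give $t\,\Pb(T>t)+\int_t^\infty\Pb(T>u)\,du\to0$.
\end{IEEEproof}

\begin{theorem}[Optimal set size]\label{thm:main}
Let $G$ satisfy A2. In the limit~\eqref{eq:limit},
\begin{equation}\label{eq:lb}
\liminf_{K\to\infty}S_K(G)\ge V_{n+1}(\alpha,\rho).
\end{equation}
If $V_n(\alpha',\rho)<\infty$ for some $\alpha'<\alpha$, which is automatic when $\mu(\Yc)<\infty$, then
\begin{equation}\label{eq:ub}
\limsup_{K\to\infty}S_K(G)\le V_n(\alpha,\rho).
\end{equation}
Algorithm~\ref{alg} attains~\eqref{eq:ub} within any $\varepsilon>0$, using the score $1/g_n$ and a public coin that selects one of two parameter triples $(a,b,\beta)$.
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:two} and~\ref{lem:lf} give $\liminf S_K(G)\ge J_{n+1}(\lambda,\rho')-\alpha\lambda$. Let $\rho'\uparrow\rho$ and take the supremum over $\lambda$ to obtain~\eqref{eq:lb}.

For~\eqref{eq:ub}, implement the two rules of Lemma~\ref{lem:band} by Lemma~\ref{lem:impl}. If $\gamma$ is small and $K$ is large, the mean of $\alpha_0$ over the coin is below $\alpha$. Theorem~\ref{thm:cov} then gives validity under all laws satisfying A1, and Lemma~\ref{lem:impl} gives the size. Finally,~\eqref{eq:J2} and~\eqref{eq:size} show that $V_n\le\E\,\omega_n=\mu(\Yc)$.
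\end{IEEEproof}

\begin{remark}[Scope of optimality]
The two bounds are the same formula at consecutive sample sizes. In large networks, filtering, interaction, and access to all raw data are therefore together worth at most one calibration sample per client. The score $1/g_n$ depends on neither $\alpha$ nor $\rho$, so the threat changes only the band and the pooled quantile. Attaining $V_n$ uses knowledge of $G$, whereas validity does not.
\end{remark}

\subsection{When Federation Helps Calibration}

Take $L=n+1$ and $m:=\lfloor\alpha L\rfloor+1$. \emph{Local CP} uses all $n$ local samples and the score $1/g_{n+1}$. It excludes ranks $1,\dots,m-1$, keeps rank $m$ with probability $m-\alpha L$, and keeps the other ranks. It needs no communication and has miscoverage exactly $\alpha$ under A1. By~\eqref{eq:size}, its size is
\[
V^{\rm loc}=\frac1L\Big[(m-\alpha L)\,\E W_m+\sum_{j>m}\E W_j\Big].
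\]

\begin{corollary}[Exact optimality of local calibration]\label{cor:local}
Assume A2 and $V^{\rm loc}<\infty$, and define
\[
\rho_c:=\frac{\E|W_m-\E W_m|}{2\,\E W_m}<1 .
\]
If $\rho\ge\rho_c$ in~\eqref{eq:limit}, then $S_K(G)\to V^{\rm loc}$.
\end{corollary}

\begin{IEEEproof}
Take $\lambda=\E W_m$, so that $e_m^+=e_m^-=\rho_c\lambda<\lambda$. By monotonicity, the minimum in~\eqref{eq:J} equals $e_j^-$ for $j<m$ and $e_j^+$ for $j\ge m$. Hence
\[
J_L(\lambda,\rho)-\alpha\lambda=\frac1L\Big[(m-1)\lambda+\sum_{j\ge m}\E W_j\Big]-\alpha\lambda=V^{\rm loc}.
\]
Combine~\eqref{eq:lb} with $S_K(G)\le V^{\rm loc}$.
\end{IEEEproof}

At the other extreme, local CP has infinite expected size when $\mu(\Yc)=\infty$ and $\alpha(n+1)<1$. Federation is then necessary, and the formula shows how many attackers it can tolerate.

\begin{corollary}[Breakdown]\label{cor:break}
Assume A2, $\mu(\Yc)=\infty$, $n\ge2$, and $\rho\le1$ in~\eqref{eq:limit}. If $\rho>\alpha(n+1)$, then $S_K(G)\to\infty$. If $\rho<\alpha n$ and $\E W_2<\infty$ for $L=n$, then $\limsup S_K(G)<\infty$.
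\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:size}, $\E W_1=\infty$. The first term of~\eqref{eq:J2} then gives $J_{n+1}\ge\rho\lambda/(n+1)$. If $\E W_2<\infty$, then $J_n\le\rho\lambda/n+o(\lambda)$ as $\lambda\to\infty$. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

A common threshold, as used in~\cite{lu,kang,lari}, already fails at $\rho=\alpha$ if it must satisfy~\eqref{eq:valid}. This is consistent with~\cite{kang,lari}, whose guarantees restrict heterogeneity.

\begin{proposition}[Cost of a common threshold]\label{prop:common}
Let $\rho=B/K_b<1$. Consider a valid protocol that outputs $\hat{\mathbf w}^\intercal\mathbf x\pm q$ with one $q\ge0$ for all clients. Suppose the benign residuals are IID centered Gaussian, and let $\bar F$ be the tail function of their absolute value. Then the worst-case expected width is at least $2\bar F^{-1}\big(\frac{\alpha-\rho}{1-\rho}\big)$ if $\rho<\alpha$, and is infinite otherwise.
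\end{proposition}

\begin{IEEEproof}
Suppose that $\E q\le\bar q<\infty$ under all attacks. Let $B$ attackers run the protocol on samples whose residuals all equal $u$. The same run occurs if these clients are benign and $B$ of the Gaussian clients are Byzantine. Validity in that case gives $(1-\rho)\E\bar F(q)+\rho\,\Pb(q<u)\le\alpha$. The function $\bar F$ is convex and decreasing on $[0,\infty)$. Jensen's and Markov's inequalities therefore yield $(1-\rho)\bar F(\bar q)+\rho(1-\bar q/u)\le\alpha$. Let $u\to\infty$.
\end{IEEEproof}

We next evaluate the formula when the benign clients happen to be identical. Validity is still required under arbitrary heterogeneity.

\noindent A3: $G=P^{n+1}$ for a fixed $P$, and A2 holds. The function $F(u):=\Pb(\omega_1>u)$ satisfies $F(\lambda_0)=\alpha$ for some $\lambda_0$, is continuously differentiable near $\lambda_0$, and has $F'(\lambda_0)<0$.

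The smallest set with coverage $1-\alpha$ under $P$ has expected size $V^\circ:=\E[\omega_1\ind\{\omega_1\le\lambda_0\}]$. Put $\varsigma^2:=\alpha(1-\alpha)$ and $\kappa:=1/(\lambda_0|F'(\lambda_0)|)$. For a standard Gaussian $\zeta$, define
\[
\Psi(x):=\E(\zeta-x)_+,\qquad h(s):=\int_{\mathbb R}\min\{\Psi(|x|),s\}\,dx .
\]
Then $h(s)=1/2$ for $s\ge1/\sqrt{2\pi}$, and $h(s)\sim2s\sqrt{2\log(1/s)}$ as $s\to0$.

\begin{theorem}[Sharp cost of robustness]\label{thm:sharp}
Assume A3. Let $K\to\infty$ first, with $B/K_b\to\rho_n$. Then let $n\to\infty$ with $\rho_n\sqrt n/(\kappa\varsigma)\to s\in(0,\infty]$.

(i) Both $\liminf_KS_K(G)$ and $\limsup_KS_K(G)$ equal
\begin{equation}\label{eq:sharp}
V^\circ+\frac{\lambda_0\kappa\varsigma^2}{n}\big(h(s)+o(1)\big).
\end{equation}
Moreover, $\rho_c\sim\kappa\varsigma/\sqrt{2\pi n}$.

(ii) Suppose that validity is required only when each benign client has IID samples from its own distribution. Then~\eqref{eq:sharp} remains a lower bound with $h$ replaced by a function $\underline h\ge c\,h$, where $c>0$ is universal and $\underline h(\infty)=h(\infty)$.
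\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app}.
\end{IEEEproof}

Part (i) shows that, under A3, the one-sample gap in Theorem~\ref{thm:main} is negligible even relative to the cost of robustness. Part (ii) shows that the order of this cost is not caused by dependence within clients.

\subsection{Training Error and Interval Width}

Consider the linear model $y=\mathbf w^{\star\intercal}\mathbf x+\nu$ of~\cite{lari}, with IID samples at each client and independent noise $\nu\sim\mathcal N(0,\sigma^2)$ of common variance. Client $k$ has Gaussian inputs with arbitrary mean and second-moment matrix $\mathbf R_k$. Here $\omega_i$ is an increasing function of $|\nu_i|$. Thus $V_L$ is proportional to $\sigma$ and is the same for every population of input distributions.

\begin{corollary}[End-to-end guarantee]\label{cor:train}
Let $n\ge2$, $\rho<\alpha n$ in~\eqref{eq:limit}, and $\varepsilon>0$. For large $K$, there is a randomized choice of $(a,b,\beta)$, depending only on $(n,\alpha,K,B,\varepsilon)$, for which Algorithm~\ref{alg} with scores $|y-\hat{\mathbf w}_k^\intercal\mathbf x|$ is valid for all trained models $\hat{\mathbf w}_k$. If
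\[
(\hat{\mathbf w}_k-\mathbf w^\star)^\intercal\mathbf R_k(\hat{\mathbf w}_k-\mathbf w^\star)\le\Delta\sigma^2,\qquad k\in\Hc,
\]
with $\Delta<1$, its worst-case expected width is at most $(1-\Delta)^{-1/2}\big(V_n(\alpha,\rho)+\varepsilon\sigma\big)$.
\end{corollary}

\begin{IEEEproof}
The algorithm is invariant under a common strictly increasing transformation of the scores, so take $\sigma=1$. Gaussian noise gives $\Pb(\omega_1>u)=O(1/u)$ and hence $\E W_2<\infty$. As in Corollary~\ref{cor:break}, $V_n(\alpha',\rho)<\infty$ for $\alpha'>\rho/n$. Theorem~\ref{thm:main} supplies the parameters and settles the case $\Delta=0$. Validity for all models follows from Theorem~\ref{thm:cov}.

In general, a residual of client $k$ has law $\mathcal N(m_k,v_k)$ with $v_k\ge1$ and $m_k^2+v_k-1\le\Delta$. The density ratio of its absolute value to $(1-\Delta)^{-1/2}|\zeta|$ is proportional to
\[
\cosh(m_kt/v_k)\exp\big((1-\Delta-1/v_k)t^2/2\big),\qquad t\ge0 .
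\]
Its logarithmic derivative is at most $t(m_k^2/v_k^2+1-1/v_k-\Delta)\le0$. The benign scores can therefore be coupled to lie below independent copies of $(1-\Delta)^{-1/2}|\zeta|$.

The width is largest when all Byzantine uploads exceed the benign scores. Since $\beta\ge BM$, the width given by~\eqref{eq:clip} is then a nondecreasing, positively homogeneous function of the benign scores. Comparison with the case $\Delta=0$ proves the bound.
\end{IEEEproof}

The protocol needs no knowledge of $\mathbf w^\star$, $\sigma$, or the input distributions. It can follow any training method, including partial model sharing. For small $\Delta$, the width bound grows by the fraction $\Delta/2+O(\Delta^2)$, which is quadratic in the coefficient error. No separation margin is involved.

\section{Numerical Illustration}

We evaluate the formulas for Gaussian noise with $\alpha=0.1$ and $n=1000$, the values of $\alpha$ and $n$ in the synthetic experiments of~\cite{lari}. These are evaluations of the theory, not simulations. Let $z=1.645$, and let $\phi$ be the standard Gaussian density. Then $V^\circ=2z\sigma$, $\lambda_0=\sigma/\phi(z)$, and $\kappa=z/(2\phi(z))\approx7.97$. To leading order, $\rho_c\approx0.03$.

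Table~\ref{tab} compares the leading term of~\eqref{eq:sharp} with Proposition~\ref{prop:common}. By~\eqref{eq:clt} in the appendix, the band of Lemma~\ref{lem:band} at $\lambda_0$ has about $2x_s\varsigma\sqrt n$ ranks, where $x_s\ge0$ solves $\Psi(x_s)=\min\{s,\Psi(0)\}$. The last row corresponds to $20\%$ Byzantine clients, as in~\cite{lari}.

\begin{table}[t]
\centering
\caption{Width in excess of $V^\circ$ for valid protocols (identical benign clients, Gaussian noise, $\alpha=0.1$, $n=1000$).}\label{tab}
\begin{tabular}{@{}cccc@{}}
\toprule
$\rho$ & Shared scores & Optimal excess & Common threshold\\
\midrule
$0.001$ & $35$ & $0.012\%$ & $\ge0.26\%$\\
$0.01$ & $14$ & $0.069\%$ & $\ge2.7\%$\\
$0.05$ & $0$ & $0.106\%$ & $\ge17\%$\\
$0.25$ & $0$ & $0.106\%$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

We characterized the smallest prediction sets that remain valid under arbitrary client heterogeneity and arbitrary Byzantine messages. The characterization holds for large networks, under the stated density and integrability conditions, and up to one calibration sample per client. It is attained by sharing a band of sorted scores, without identifying any attacker. Beyond an explicit Byzantine fraction, local calibration is optimal whenever its expected size is finite.

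The coverage guarantee is marginal and averaged over benign clients with equal sample sizes. Outside the Gaussian linear model, our optimal protocol is tuned to the population. Determining the cost of learning the score and the band from poisoned training data remains open, as do unequal sample sizes and the remaining gap between $V_{n+1}$ and $V_n$.

\appendices
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}

Under A3, the $\omega_i$ are IID, so $N(u):=\#\{i\le L:\omega_i>u\}$ is binomial with parameters $L$ and $F(u)$. The constants $c_1,C>0$ below may depend on $P$ and $\alpha$ and may change between occurrences.

\emph{Part (i).} We have $\E W_j<\infty$ for $j>1/\eta$. By~\eqref{eq:J2}, $V_n(\alpha/2,\rho_n)<\infty$ for large $n$. By Theorem~\ref{thm:main}, it suffices to show that $V_L$ has the expansion~\eqref{eq:sharp} for $L\in\{n,n+1\}$.

Write $\Pi_L(\lambda)$ for the second term of~\eqref{eq:J}, and note that
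\[
e_j^+=\int_\lambda^\infty\Pb(N(u)\ge j)\,du,\qquad e_j^-=\int_0^\lambda\Pb(N(u)<j)\,du .
\]
Restrict $\lambda$ to a small neighborhood of $\lambda_0$ on which $F\ge\alpha/2$. Put $x_j:=(j-LF(\lambda))/(\varsigma\sqrt L)$.

For $j\ge\alpha L/4$, we have $\Pb(N(u)\ge j)\le2^LF(u)^{\alpha L/4}$. Since $F(u)\le Cu^{-\eta}$, the range $u\ge u_0$ contributes at most $Ce^{-c_1L}$ to $e_j^+$ for a large fixed $u_0$ and all large $L$. On $[0,u_0]$, monotonicity and A3 give $|F(u)-F(\lambda)|\ge c_1|u-\lambda|$. Hoeffding's inequality gives
\begin{align*}
\Pb(N(u)\ge j)&\le\exp\big(-2(j-LF(u))_+^2/L\big),\\
\Pb(N(u)<j)&\le\exp\big(-2(LF(u)-j)_+^2/L\big).
\end{align*}
Integrating the first bound when $x_j\ge0$ and the second when $x_j<0$, we obtain
\begin{equation}\label{eq:dom}
\sqrt L\min\{e_j^+,e_j^-\}\le Ce^{-c_1x_j^2}.
\end{equation}
In particular, $\Pi_L\le C/L$ uniformly on the neighborhood.

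Now let $\lambda=\lambda_L\to\lambda_0$ and $x_j\to x$. Substitute $u=\lambda_L+\lambda_0\kappa\varsigma v/\sqrt L$, so that $F(u)=F(\lambda_L)-(\varsigma v+o(1))/\sqrt L$. The central limit theorem gives $\Pb(N(u)\ge j)\to\Pb(\zeta\ge x+v)$. The bounds above justify dominated convergence in $v$, and hence
\begin{equation}\label{eq:clt}
\sqrt L\,e_j^\pm\to\lambda_0\kappa\varsigma\,\Psi(\pm x).
\end{equation}
Also, $\sqrt L\rho_n\lambda_L\to\lambda_0\kappa\varsigma s$. The points $x_j$ have spacing $1/(\varsigma\sqrt L)$. A second application of dominated convergence, using~\eqref{eq:dom}, yields
\begin{equation}\label{eq:Pi}
L\,\Pi_L(\lambda_L)\to\lambda_0\kappa\varsigma^2h(s).
\end{equation}

The function $\E\min\{\omega_1,\lambda\}-\alpha\lambda$ has the unique maximizer $\lambda_0$, with value $V^\circ$. By~\eqref{eq:J2}, $J_L-\alpha\lambda$ is concave in $\lambda$. Since $\Pi_L\to0$ uniformly near $\lambda_0$, it has maximizers $\lambda_L\to\lambda_0$. Therefore
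\[
V^\circ+\Pi_L(\lambda_0)\le V_L\le V^\circ+\Pi_L(\lambda_L),
\]
and~\eqref{eq:Pi} proves~\eqref{eq:sharp}.

For $\rho_c$, apply~\eqref{eq:clt} with $\lambda=\lambda_0$ and $j=m$, so that $x=0$. Then $\E W_m-\lambda_0=e_m^+-e_m^-=o(L^{-1/2})$. Since $e_m^+$ is $1$-Lipschitz in $\lambda$, we get $\sqrt L\rho_c\to\kappa\varsigma\Psi(0)=\kappa\varsigma/\sqrt{2\pi}$.

\emph{Part (ii).} Take $L=n+1$, and fix $\theta>0$ and a finite $s'\in(0,s)$. Put $\rho':=s'\kappa\varsigma/\sqrt L$, which is below $\min\{\rho_n,1\}$ for large $n$. With $\xi_i:=(\ind\{\omega_i>\lambda_0\}-\alpha)/\varsigma$, define
\[
\Lambda:=\prod_{i=1}^L\Big(1+\frac{\theta\xi_i}{\sqrt L}\Big),\qquad \ell:=1+\rho'(\Lambda-1).
\]
For large $L$, the function $\ell$ is $\rho'$-admissible, and $\ell G$ is a mixture of two IID laws. By conditioning on the mixture components, validity for IID clients implies validity at $\ell G$. Lemma~\ref{lem:two} thus applies with $\lambda=\lambda_0$.

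Let $\Gamma:=\sqrt L(\ell-1)=s'\kappa\varsigma(\Lambda-1)$ and
\[
H_L(v):=\sqrt L\big[N\big(\lambda_0(1+v/\sqrt L)\big)/L-\alpha\big].
\]
The derivative of $u\mapsto\sum_i\min\{\omega_i,u\}$ is $N(u)$ almost everywhere. Using the symmetry of $\ell$ and $\E\ell=1$, we obtain
\begin{multline}\label{eq:iid}
L\big(\E\min\{\omega_L,\lambda_0\ell\}-\alpha\lambda_0-V^\circ\big)\\
=\lambda_0\,\E\int_0^\Gamma H_L(v)\,dv .
\end{multline}

Put $\zeta_L:=L^{-1/2}\sum_i\xi_i$, which converges in law to $\zeta$. Then $\log\Lambda=\theta\zeta_L-\theta^2/2+o_P(1)$. For each $v$, we also have $H_L(v)=\varsigma\zeta_L-v/\kappa+o_P(1)$, and monotonicity in $v$ makes this locally uniform.

Moreover, $|H_L(v)|\le D_L+C|v|$, where $D_L:=\sqrt L\sup_u|N(u)/L-F(u)|$. Every moment of $D_L$ is bounded in $L$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The same holds for $\Lambda$, because $\E(1+\theta\xi_1/\sqrt L)^r=1+O(1/L)$ for each fixed $r$. The integrals in~\eqref{eq:iid} are thus uniformly integrable. With $\Gamma_\infty:=s'\kappa\varsigma(e^{\theta\zeta-\theta^2/2}-1)$, the limit of~\eqref{eq:iid} is
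\[
\lambda_0\,\E\Big[\varsigma\zeta\Gamma_\infty-\frac{\Gamma_\infty^2}{2\kappa}\Big]
=\lambda_0\kappa\varsigma^2\Big[s'\theta-\frac{s'^2}{2}\big(e^{\theta^2}-1\big)\Big].
\]

Let $\underline h(s)$ be the supremum of the last bracket over $\theta>0$ and $0<s'<s$. It is positive, nondecreasing, and at most $1/2$. Taking $\theta=1/s'$ and $s'\to\infty$ gives $\underline h(\infty)=1/2$. For $s<1$, taking $\theta^2=\log(1/s)$ and $s'\uparrow s$ gives $\underline h(s)\ge s\sqrt{\log(1/s)}-s/2$. Since $h\le1/2$ and $h(s)\sim2s\sqrt{2\log(1/s)}$ as $s\to0$, the ratio $\underline h/h$ is bounded below by a universal positive constant.\hfill\IEEEQED

\end{document}
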